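# THE PRICE OF COHERENT AGGREGATION IN CONDITIONAL DENSITY ESTIMATION: SIMPSON'S PARADOX FOR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A conditional density with a categorical covariate is often examined both level by level and after some levels have been merged. The true densities are tied together by the law of total probability, and it is natural to ask the same of their estimates. This article asks whether one estimate can be merged over any set of levels without losing the minimax rate. The setting is a sample of size $n$, a covariate with $K\le n$ levels, a known design density comparable to the uniform one, and a known Sobolev class of effective smoothness $\beta>1/2$. An oracle achieves this goal for every $K$. An estimator achieves it if and only if $K=O(n^{1/(2\beta+1)})$. Two results describe what happens beyond the threshold. First, let $K\le n^{1-\tau}$ for a fixed $\tau>0$, and require every level to be estimated at its optimal rate. Then the best risk for unions of $k\le K/2$ levels is, up to constants, their own minimax risk plus $(K/n)\ln(eK/k)$. Second, for all $K\le n$ the smallest possible worst-case ratio to the minimax risks is found up to a factor $\ln^2 n$. Beyond the threshold it follows as many as three different power laws.

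KEY WORDS: Categorical data; Constrained risk inequality; Law of total probability; Minimax rate; Nonparametric; Oracle; Plug-in property; Spiked matrix.

## 1. INTRODUCTION

Suppose that we observe $n$ independent copies $(Y_l,U_l,V_l)$ of a triplet $(Y,U,V)$. Here $Y\in[0,1]$ is the response, $U\in[0,1]^m$ collects $m\ge0$ continuous covariates, and $V$ is a nominal covariate with levels $1,\dots,K$. The covariates have a known design density $p(u,v)$, and the object of interest is the conditional density $f_v(y,u):=f(y|u,v)$. This is the model of Efromovich (n.d.), hereafter EF, which is our point of departure. EF codes all categorical covariates as a single one, so $K$ can be large. In an insurance rating plan it is the number of rating cells.

EF illustrates its estimator with Simpson's paradox. The density of salary is estimated given time since graduation, gender and field. It is also estimated with the two fields merged. The merged true density is a mixture of the unmerged ones, but nothing makes the merged estimate the same mixture of the unmerged estimates. An analyst who compares the two pictures therefore sees the effect of aggregation together with the effect of two different amounts of smoothing.

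The obvious remedy is to estimate once and then aggregate the estimate. For a nonempty set $A$ of levels put

$$f_A:=|A|^{-1}\sum_{v\in A}f_v,\qquad \hat f_A:=|A|^{-1}\sum_{v\in A}\hat f_v. \tag{1}$$

Under the uniform design, $f_A$ is the conditional density given $U=u$ and $V\in A$. Other weights are covered by Remark 1. We call the estimates $\hat f_A$ *coherent*, and we ask whether they can all be rate optimal.

The difficulty is easy to see. One level has about $n/K$ observations and calls for heavy smoothing, while a large union calls for light smoothing. If the levels are smoothed heavily, their biases may point the same way and survive the averaging. If they are smoothed lightly, each of them is noisy. For one union named in advance, a common correction can be added to its levels. But there are $2^K-1$ unions, and they overlap.

We answer the question for a known Sobolev class of effective smoothness $\beta>1/2$, a design comparable to the uniform one, and $K\le n$. Coherence is free, as far as rates are concerned, exactly when $K=O(n^{1/(2\beta+1)})$. Beyond that point, and for $K\le n^{1-\tau}$, any estimator that is rate optimal on every level has worst-case risk of order at least $K/n$ on unions of half the levels. This order is attained. If the loss may be shared between levels and unions, a smaller price is possible, and we find it up to a factor $\ln^2n$.

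Earlier work on conditional densities evaluates an estimator at one resolution of the covariates. This holds for Hall, Racine and Li (2004), Efromovich (2007, 2010), Bilodeau, Foster and Roy (2023), and Norets and Petterson (2026). Compound decision theory likewise uses one loss, summed over levels; see Liang and Han (2026). Coherence is the subject of forecast reconciliation (Hyndman, Ahmed, Athanasopoulos and Shang 2011), where the sums of interest are specified in advance. Accuracy on many subpopulations is the aim of multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum 2018), whose guarantees depend on the complexity of the family of subpopulations.

Two results are closest to ours. Bickel and Ritov (2003) asked when a rate-optimal estimator can be plugged into many functionals and estimate them at the parametric rate. They showed that this fails for very large families. Our targets are themselves curves, each with its own nonparametric rate. Matsuda (2024) showed, in a Gaussian sequence model with a fixed number of sequences, that a blockwise version of the Efron and Morris (1972) estimator is sharp adaptive for all linear combinations at once. That construction needs blocks longer than $K$. At the resolution of a single level this restricts $K$ to order $n^{1/(2\beta+2)}$, which is below the threshold found here. To our knowledge, neither the threshold nor the price beyond it has been obtained before.

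Section 2 defines the benchmark and a coherent oracle. Section 3 constructs the estimators, and Section 4 states the risk bounds. Section 5 returns to Simpson's paradox. All proofs are in the Appendix.

## 2. ORACLE METHODOLOGY

Let $g_1,g_2,\dots$ enumerate the tensor products of the trigonometric basis in $y$ and the cosine basis in each coordinate of $u$, omitting the products that are constant in $y$. These functions are orthonormal on $[0,1]^{m+1}$, are uniformly bounded, and integrate to zero in $y$. Write $f_v=1+\sum_{j\ge1}\theta_{vj}g_j$. We identify a function with its coefficients. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function, the Euclidean norm of a vector, or the operator norm of a matrix.

**Assumption 1.** *Let $n>3$ and $2\le K\le n$. The design density is known and satisfies $0<C_1\le Kp(u,v)\le C_2<\infty$. For known $\beta>1/2$ and $Q>0$, each $f_v$ belongs to*

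$$\mathcal F:=\Big\{1+\sum_{j\ge1}\theta_jg_j\ \ge 0:\ \sum_{j\ge1}j^{2\beta}\theta_j^2\le Q\Big\}. \tag{2}$$

No relation between different levels is assumed. The class $\mathcal F$ is convex, compact in $L_2$, and uniformly bounded. Suppose the $g_j$ are listed in increasing order of their Sobolev weights. Then an anisotropic Sobolev ball with smoothness $\alpha_0,\dots,\alpha_m$ lies between two classes (2) with $1/\beta=\sum_i1/\alpha_i$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta,Q,m,C_1,C_2$.

Set

$$r:=n/K,\qquad J_k:=(rk)^{1/(2\beta+1)},\qquad \rho_k:=J_k^{-2\beta}=\frac{J_k}{rk}. \tag{3}$$

In particular, $J_K=n^{1/(2\beta+1)}$. For one set $A$ of size $k$ named in advance, the minimax mean integrated squared error (MISE) for $f_A$ is of order $\rho_k$. This classical fact is recalled in the Appendix. For an estimator $\hat f=(\hat f_1,\dots,\hat f_K)$ define

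$$R_k(\hat f):=\sup_{f\in\mathcal F^K}\ \max_{|A|=k}E\|\hat f_A-f_A\|^2,\qquad \Pi:=\inf_{\hat f}\ \max_{1\le k\le K}\frac{R_k(\hat f)}{\rho_k}. \tag{4}$$

We call $\Pi$ the *price of coherence*. The maximum over $A$ is outside the expectation, so $\Pi$ includes no charge for choosing $A$ after seeing the data. If each set could have its own estimate, the corresponding ratio would be bounded.

As in EF, the coefficients are estimated without bias by

$$\tilde\theta_{vj}:=n^{-1}\sum_{l=1}^nI(V_l=v)\,g_j(Y_l,U_l)/p(U_l,v). \tag{5}$$

For $L=1,2,4,\dots$, let $\Theta_L$ and $\tilde\Theta_L$ be the $K\times L$ matrices of the true and empirical coefficients with $L\le j<2L$. The oracle of EF multiplies each of its blocks by a number. To serve all unions at once, we use a matrix, following Efron and Morris (1972) and Matsuda (2024). With $\Gamma_L:=\Theta_L\Theta_L^\top$, let $\tilde f^*$ have the blocks

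$$\Gamma_L\,\big(\Gamma_L+(L/r)I\big)^{-1}\,\tilde\Theta_L. \tag{6}$$

**Proposition 1. (Oracle's risk.)** *Under Assumption 1, $R_k(\tilde f^*)\le C\rho_k$ for all $k=1,\dots,K$.*

Thus a coherent oracle pays no price, whatever $K$ is. Our question is whether its rates can be matched from the data.

**Remark 1.** Equal weights in (1) are only a convenience. Suppose that $R_k(\hat f)\le\pi\rho_k$ for all $k$. Let weights $w_v$ vanish outside $A$ and satisfy $|w_v|\le M/|A|$. Write their positive and negative parts as integrals of indicators of subsets of $A$. Since $k^2\rho_k$ increases in $k$, Minkowski's inequality shows that $\sum_vw_v\hat f_v$ has MISE at most $4M^2\pi\rho_{|A|}$. This covers standardized densities and differences between two unions of comparable size. It also covers the weights $P(V=v\mid V\in A)$, which give the merged conditional density when $U$ and $V$ are independent. The same argument in reverse shows that using these weights in (1) changes $\Pi$ by at most a constant factor.

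## 3. ESTIMATORS

The first estimator looks for bona fide densities whose aggregates all agree with the data. It is a minimum distance estimator in the tradition of Yatracos (1985). Put

$$\varepsilon_k:=\rho_k+r^{-1}\ln(eK/k),\qquad d_k:=\lfloor\varepsilon_k^{-1/(2\beta)}\rfloor. \tag{7}$$

For an array $\vartheta\in\mathcal F^K$ define

$$T_1(\vartheta):=\max_A\ \varepsilon_{|A|}^{-1}\sum_{j\le d_{|A|}}(\vartheta_{Aj}-\tilde\theta_{Aj})^2, \tag{8}$$

where the subscript $A$ denotes averaging as in (1). Let $\check f$ be a measurable minimizer of $T_1$ over $\mathcal F^K$.

The second estimator is used when $K\ge J_K$. It leaves a few directions unsmoothed, which adds noise to the levels and removes bias from the unions. Define

$$\Pi_1:=(K/J_K)^{1/2},\qquad \Pi_2:=(K/J_1)^{\beta/(3\beta+1)},\qquad \Pi_3:=K^{2\beta/(2\beta+1)^2},$$

$$\Pi_*:=\max\{1,\min(\Pi_1,\Pi_2,\Pi_3)\},\qquad J_0:=\lceil\Pi_*J_1\rceil. \tag{9}$$

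Compute (5) on three disjoint subsamples of size $\lfloor n/3\rfloor$, and denote the resulting blocks by $\tilde\Theta'_L,\tilde\Theta''_L,\tilde\Theta'''_L$. Define an $L\times L$ orthogonal projection $P_L$ as follows.

- If $L>J_K$, let $P_L=0$.
- If $L\le\min(J_0,J_K)$, let $P_L=I$.
- If $J_0<L\le J_K$, let $P_L$ project onto the eigenvectors belonging to the $J_0$ largest eigenvalues of

$$\hat S_L:=\tfrac12\big(\tilde\Theta_L'^{\top}\tilde\Theta_L''+\tilde\Theta_L''^{\top}\tilde\Theta_L'\big). \tag{10}$$

The matrix $\hat S_L$ is unbiased for $\Theta_L^\top\Theta_L$. It is a matrix counterpart of the unbiased Sobolev statistic of EF. Writing $\vartheta_L$ for a block of $\vartheta$, put

$$\lambda_L:=\frac{KL^{-2\beta}}{J_0}+\frac{\sqrt{KL}\,\ln^2n}{r},\qquad T_2(\vartheta):=\max_{J_0<L\le J_K}\frac{\|\vartheta_L(I-P_L)\|^2}{\lambda_L}. \tag{11}$$

An empty maximum is zero. Let $\bar\theta$, with blocks $\bar\Theta_L$, be a measurable minimizer of $T_1+T_2$ over $\mathcal F^K$. The estimator $\hat f^\circ$ has the blocks

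$$\bar\Theta_L(I-P_L)+\tilde\Theta'''_LP_L. \tag{12}$$

For comparison, the *projection estimator* with cutoff $J$ keeps the coefficients (5) with $j\le J$ and sets the others to zero.

## 4. RISK BOUNDS

We begin with the analyst who will not compromise on individual levels.

**Theorem 1. (Optimal levels.)** *Let Assumption 1 hold.*

*(i) The estimator $\check f$ satisfies*

$$\sup_{f\in\mathcal F^K}E\Big\{\max_A\ \varepsilon_{|A|}^{-1}\|\check f_A-f_A\|^2\Big\}\le C. \tag{13}$$

*(ii) For every $M<\infty$ there is $c_M>0$, not depending on $n$, $K$ or $k$, with the following property. Any estimator with $R_1(\hat f)\le M\rho_1$ satisfies*

$$R_k(\hat f)\ge c_M\big[\rho_k+r^{-1}\ln\big(e\min(K/k,\,r)\big)\big],\qquad 1\le k\le K/2. \tag{14}$$

Suppose that $K\le n^{1-\tau}$ for a fixed $\tau>0$. Then $\varepsilon_1$ is of order $\rho_1$, and the right side of (14) is of order $\varepsilon_k$. Hence $\varepsilon_k$ is the exact order of the best risk for unions of $k\le K/2$ levels among estimators that are rate optimal on single levels. One estimator attains it for all $k$. By (13), it does so even for unions chosen after looking at the data.

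Next we allow the loss to be shared between levels and unions.

**Theorem 2. (Price of coherence.)** *Under Assumption 1,*

$$c\,\Pi_*\ \le\ \Pi\ \le\ C\min\{\,1+K/J_K,\ \ \Pi_*\ln^2n,\ \ \Pi_3\,\}. \tag{15}$$

*The first upper bound is attained by $\check f$. The second is attained by $\hat f^\circ$ if $K\ge J_K$, and by $\check f$ otherwise. The third is attained by the projection estimator with cutoff $\lceil\Pi_3J_1\rceil$.*

The two sides of (15) agree up to constants when $K=O(J_K)$ and when $\Pi_*=\Pi_3$. In all other cases they differ by a factor of order at most $\ln^2n$. If $K/J_K\to\infty$, then each of $\Pi_1,\Pi_2,\Pi_3$ diverges. This gives the threshold.

**Corollary 1.** *Let Assumption 1 hold with $K=K_n$. There is an estimator with $R_k(\hat f)=O(\rho_k)$ uniformly in $k$ if and only if $K_n=O(n^{1/(2\beta+1)})$.*

**Remark 2.** The price comes from not knowing which union will be requested. Suppose that only $N$ specified sets matter, for instance those of a fixed hierarchy. Restrict the maximum in (8) to these sets and replace $\varepsilon_k$ by $\rho_k+(rk)^{-1}\ln N$. The proof of (13) then gives the same inequality for these sets. Coherence over them is therefore free whenever $\ln N=O(J_1)$.

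The lower bound in Theorem 2 rests on a trade-off inequality that is useful by itself.

**Lemma 1.** *Let Assumption 1 hold, and let $L\ge1$ and $\sqrt K\le k\le K/2$ be integers. Every estimator satisfies at least one of the inequalities*

$$R_1(\hat f)\ge\frac{cL}{r},\qquad\quad R_k(\hat f)\ge c\min\Big\{L^{-2\beta},\ \frac1r,\ \frac{\sqrt{KL}}{rk}\Big\}. \tag{16}$$

In the proof, about $k$ levels share a perturbation in an unknown direction among $L$ coefficients. The three terms in the minimum keep the perturbation inside the Sobolev class, weak within each level, and below the detection limit for a rank-one matrix. To be accurate on the perturbed levels without finding them, an estimator must retain noise in all $L$ coefficients.

The argument combines the change of measure of Brown and Low (1996) with second-moment calculations from the detection of submatrices and spiked matrices (Butucea and Ingster 2013; Cai, Ma and Wu 2015).

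## 5. SIMPSON'S PARADOX REVISITED

Let $K$ be of order $n^\kappa$ with $0\le\kappa\le1$. Theorem 2 determines the limit of $\ln\Pi/\ln n$, which is shown in Table 1. The case $\beta=1$ corresponds to two derivatives in the response and in one continuous covariate, such as salary and time since graduation.

**Table 1.** Exponent of the price of coherence. Each range begins where the previous one ends. The last range is absent if $\beta\le(1+\sqrt5)/4$.

| Upper end of the range of $\kappa$ | Exponent | Range for $\beta=1$ | Exponent for $\beta=1$ |
|---|---|---|---|
| $\frac1{2\beta+1}$ | $0$ | $[0,1/3]$ | $0$ |
| $\frac{\beta+1}{2\beta^2+\beta+1}$ | $\frac{(2\beta+1)\kappa-1}{2(2\beta+1)}$ | $[1/3,1/2]$ | $(3\kappa-1)/6$ |
| $\min\{1,\frac{2\beta+1}{4\beta^2}\}$ | $\frac{\beta[(2\beta+2)\kappa-1]}{(2\beta+1)(3\beta+1)}$ | $[1/2,3/4]$ | $(4\kappa-1)/12$ |
| $1$ | $\frac{2\beta\kappa}{(2\beta+1)^2}$ | $[3/4,1]$ | $2\kappa/9$ |

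The threshold falls as $\beta$ grows. Removing an irrelevant continuous covariate increases $\beta$, so it improves every benchmark rate and also makes these rates harder to attain coherently.

Table 2 considers a rating plan with $K$ of order $n^{1/2}$ cells and $\beta=1$. Its entries follow from the theorems and from (A.2) and (A.3) below.

**Table 2.** Order of the worst-case MISE for $\beta=1$ and $K\asymp n^{1/2}$.

| Procedure | One cell | Half of the cells |
|---|---|---|
| A separate estimate for each set | $n^{-1/3}$ | $n^{-2/3}$ |
| Projection with cutoff $J_1$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Projection with cutoff $J_K$ | $n^{-1/6}$ | $n^{-2/3}$ |
| $\check f$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $\hat f^\circ$ (upper bounds, up to $\ln^2n$) | $n^{-1/4}$ | $n^{-7/12}$ |

Compare the third and fourth rows. In worst-case risk, $\check f$ is better on every cell by a power of $n$, and it is worse on the aggregates by a power of $n$. This is Simpson's reversal, now between two estimators. By Theorem 1, it occurs for every estimator that is rate optimal on the cells.

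The last row shows the best compromise up to logarithms, with price $n^{1/12}$. The best common cutoff has the larger price $n^{1/9}$.

## CONCLUSION

Consider a known Sobolev class with $\beta>1/2$ and a known design comparable to the uniform one. One conditional density estimate can serve every union of levels at its optimal rate exactly when the number of levels is at most of order $n^{1/(2\beta+1)}$. With more levels, the analyst has three choices: name the unions in advance, accept estimates that disagree with each other, or pay the price given by Theorems 1 and 2.

Several points remain open. The factor $\ln^2n$ in the two middle ranges of Table 1 has not been removed, and sharp constants are not obtained. The estimators use $\beta$, $Q$ and the design density, and $\hat f^\circ$ need not be nonnegative. Finally, (8) is a convex criterion with exponentially many terms, and we do not claim an efficient algorithm for minimizing it.

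## APPENDIX: PROOFS

Put $\ell:=\ln n$ and $q:=1/(2\beta+1)$. Sums over $L$ run over powers of two. Let $w_A$ be the vector with entries $I(v\in A)/|A|$, so that $\|w_A\|^2=1/|A|$.

The densities $f_v$ are uniformly bounded and $1/p\le K/C_1$. Hence, for any $w\in\mathbb R^K$ and any finitely supported vector $h$,

$$\operatorname{Var}\Big(\sum_{v,j}w_vh_j\tilde\theta_{vj}\Big)\le\frac1n\sum_vw_v^2\int\Big(\sum_jh_jg_j\Big)^2\frac{f_v}{p}\le\frac{C\|w\|^2\|h\|^2}{r}. \tag{A.1}$$

The same bound holds on each subsample.

We use two concentration inequalities for a sum $S$ of i.i.d. centered terms $\xi_l$ with $\|\xi_l\|\le b$.

*Vectors* (Talagrand's inequality; Bousquet 2002). If $\operatorname{Var}\langle h,S\rangle\le\sigma^2$ for all unit vectors $h$, then $\|S\|\le2E\|S\|+C\sigma\sqrt x+Cbx$ with probability at least $1-e^{-x}$.

*Matrices* (Tropp 2012, Theorem 1.6). If the $\xi_l$ are $d\times d'$ matrices and both $\|\sum_lE\xi_l\xi_l^\top\|$ and $\|\sum_lE\xi_l^\top\xi_l\|$ are at most $\sigma^2$, then $\|S\|\le C\sigma\sqrt x+Cbx$ with probability at least $1-(d+d')e^{-x}$.

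**The benchmark.** The projection estimator with integer cutoff $J\ge1$ satisfies

$$R_k\asymp J/(rk)+J^{-2\beta}. \tag{A.2}$$

The upper bound follows from (A.1) and (2). For the lower bound, take all $f_v=1$, and then all $f_v=1+cJ^{-\beta}g_{J+1}$. The cutoff $\lceil J_k\rceil$ gives $R_k\le C\rho_k$.

Conversely, fix $A$ with $|A|=k$. Let $f_v=1$ for $v\notin A$, and let all $v\in A$ share the density $1+\delta\sum_{j\le\lceil J_k\rceil}\pm g_j$, with $\delta^2=c/(rk)$. For small $c$, these densities lie in $\mathcal F$ and are at least $1/2$. Changing one sign gives a Kullback–Leibler divergence of at most $Crk\delta^2$. Assouad's lemma (Tsybakov 2009, Chapter 2) shows that every estimator of $f_A$ has worst-case MISE at least $c\rho_k$. In particular,

$$R_k(\hat f)\ge c\rho_k\quad\text{for every }\hat f. \tag{A.3}$$

**Proof of Proposition 1.** Fix a block, and put $\Gamma=\Gamma_L$, $\nu=L/r$ and $w=w_A$ with $|A|=k$. The squared bias of the aggregated block is $\nu^2w^\top\Gamma(\Gamma+\nu I)^{-2}w$. By (A.1), its variance is at most $C\nu\,w^\top\Gamma^2(\Gamma+\nu I)^{-2}w$. Their sum is at most

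$$C\nu\,w^\top\Gamma(\Gamma+\nu I)^{-1}w\le C\min(w^\top\Gamma w,\ \nu/k)\le C\min\{L^{-2\beta},\ L/(rk)\}.$$

Summing over $L$ gives $C\rho_k$. ∎

**Proof of Theorem 1(i).** We first show that, at the true array $\theta$,

$$E\,T_1(\theta)\le C. \tag{A.4}$$

Fix $A$ of size $k$ with $d_k\ge1$, so that $\varepsilon_k\le1$. Put $x_k:=rk\varepsilon_k=J_k+k\ln(eK/k)$. The vector $S=(\tilde\theta_{Aj}-\theta_{Aj})_{j\le d_k}$ is a sum of i.i.d. centered terms of norm at most $b=C\sqrt{d_k}/(rk)$. By (A.1), we may take $\sigma^2=C/(rk)$, and $E\|S\|^2\le Cd_k/(rk)$.

Since $d_k\le J_k\le x_k$, we have $E\|S\|\le C\sqrt{\varepsilon_k}$. Since $2\beta>1$, we also have $d_k\le1/\varepsilon_k$, and so $bx_k\le C\sqrt{\varepsilon_k}$. Talagrand's inequality with $x=tx_k$ gives

$$P(\|S\|^2>Ct^2\varepsilon_k)\le e^{-tx_k},\qquad t\ge2.$$

There are at most $e^{x_k}$ sets of size $k$, and $x_k\ge k$. Hence $P(T_1(\theta)>Ct^2)\le\sum_{k\ge1}e^{-(t-1)k}\le2e^{1-t}$. This proves (A.4).

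For any $\vartheta\in\mathcal F^K$, both $\vartheta_A$ and $\theta_A$ lie in $\mathcal F$. Their coefficients beyond $d_k$ therefore contribute at most $4Q(d_k+1)^{-2\beta}\le4Q\varepsilon_k$ to the squared distance. Thus

$$\|\vartheta_A-\theta_A\|^2\le\varepsilon_k\,[\,2T_1(\vartheta)+2T_1(\theta)+4Q\,]. \tag{A.5}$$

At the minimizer, $T_1(\vartheta)\le T_1(\theta)$. Now (13) follows from (A.4). ∎

**Lemma A.1.** *If $K\ge J_K$, then $E\,T_2(\theta)\le C$.*

**Proof.** Fix a block with $J_0<L\le J_K$, so that $L\le K$, and drop the index $L$. Let $Z'=\tilde\Theta'-\Theta$ and $Z''=\tilde\Theta''-\Theta$, and let $Z$ be either of them. Let $G$ be a fixed matrix with $K$ rows $G_v^\top$ and at most $K$ columns.

Up to centering, $G^\top Z$ is the sum of the i.i.d. matrices

$$\xi_l=\lfloor n/3\rfloor^{-1}\,G_{V_l}\,g(Y_l,U_l)^\top/p(U_l,V_l),$$

where $g$ is the vector of the $L$ basis functions of the block. These matrices satisfy $\|\xi_l\|\le C\|G\|\sqrt L/r$. In the order of symmetric matrices,

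$$\sum_lE\xi_l\xi_l^\top\preceq\frac{CL}{r}\,G^\top G,\qquad \sum_lE\xi_l^\top\xi_l\preceq\frac Cr\operatorname{tr}(G^\top G)\,I.$$

Centering can only decrease these two second moments, and it at most doubles the norm bound. Since $r\ge1$, the matrix inequality gives, with probability at least $1-n^{-3}$,

$$\|G^\top Z\|\le C\ell\,\|G\|\sqrt{\max(L,\operatorname{rank}G)/r}. \tag{A.6}$$

We apply (A.6) with three choices of $G$.

- With $G=I$, it gives $\|Z'\|\le C\ell\sqrt{K/r}$.
- With $G=Z'$, conditionally on the first subsample, it then gives $\|Z'^\top Z''\|\le C\ell^2\sqrt{KL}/r$.
- Let the columns of $O$ be an orthonormal basis of the column space of $\Theta$. With $G=O$, it gives $\|O^\top Z\|^2\le C\ell^2L/r$ for both choices of $Z$.

Put $\Delta=C\ell^2\sqrt{KL}/r$ with $C$ large. On these events, every unit vector $h$ satisfies

$$\big|h^\top\hat Sh-\|\Theta h\|^2\big|\le\|\Theta h\|\big(\|O^\top Z'\|+\|O^\top Z''\|\big)+\|Z'^\top Z''\|\le\tfrac12\|\Theta h\|^2+\Delta. \tag{A.7}$$

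The trace of $\Theta^\top\Theta$ is at most $QKL^{-2\beta}$. By (A.7) and the Courant–Fischer theorem, the $(J_0+1)$th largest eigenvalue of $\hat S$ is therefore at most $\frac32QKL^{-2\beta}/J_0+\Delta$. For a unit vector $h$ in the range of $I-P$, (A.7) now yields

$$\|\Theta h\|^2\le2(h^\top\hat Sh+\Delta)\le3QKL^{-2\beta}/J_0+4\Delta\le C\lambda_L.$$

There are at most $C\ell$ blocks, so $T_2(\theta)\le C$ with probability at least $1-C\ell n^{-3}$. We always have $T_2(\theta)\le Qn$, because $\|\Theta\|^2/\lambda_L\le QJ_0$ and $J_0<L\le n$. The lemma follows. ∎

**Proof of the upper bounds in Theorem 2.** For $\check f$, use (13) and

$$\varepsilon_k/\rho_k=1+(K/J_K)(k/K)^{1-q}\ln(eK/k)\le1+CK/J_K.$$

This also gives the second bound when $K<J_K$. For the projection estimator, use (A.2) together with the identity $(\Pi_3J_1)^{-2\beta}=\Pi_3\rho_K$.

Now let $K\ge J_K$ and $|A|=k$. Let $P$ be the block diagonal projection formed from the $P_L$. The error of $\hat f_A^\circ$ is the sum of two orthogonal terms,

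$$(\tilde\theta'''_A-\theta_A)P\qquad\text{and}\qquad(\bar\theta_A-\theta_A)(I-P).$$

The projection $P$ is independent of the third subsample and has rank at most $C\ell J_0$. By (A.1), the first term has expected squared norm at most $C\ell J_0/(rk)\le C\ell\,\Pi_*\rho_k$.

Put $T=T_1(\theta)+T_2(\theta)$, so that $T_1(\bar\theta)+T_2(\bar\theta)\le T$. By (A.5), the second term has squared norm at most $4(T+Q)\varepsilon_k$. We can also bound it block by block:

- Blocks with $L\le\min(J_0,J_K)$ contribute nothing.
- Blocks with $L>J_K$ contribute at most $4Q\rho_K$ in total.
- Any other block contributes at most $4QL^{-2\beta}$ by (2), and at most $4T\lambda_L/k$ by (11).

By (A.4) and Lemma A.1, $E\,T\le C$. Since $\rho_K\le\rho_k$, it remains to prove that

$$\min\Big\{\varepsilon_k,\ \sum_{J_0<L\le J_K}\min\big(L^{-2\beta},\lambda_L/k\big)\Big\}\le C\ell^2\,\Pi_*\rho_k. \tag{A.8}$$

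We consider three cases.

(a) Suppose $k\le\Pi_*J_k$. Then $1/r\le\Pi_*\rho_k$, so $\varepsilon_k\le C\ell\,\Pi_*\rho_k$.

(b) Suppose $J_k\le\Pi_*^{1+1/(2\beta)}J_1$. Then the sum in (A.8) is at most $C(\Pi_*J_1)^{-2\beta}\le C\Pi_*\rho_k$.

(c) Suppose $K\le\Pi_*^{2+1/(2\beta)}J_k$. Put $L_k=J_k\Pi_*^{-1/(2\beta)}$. The blocks with $L>L_k$ contribute at most $CL_k^{-2\beta}=C\Pi_*\rho_k$. The remaining blocks contribute at most

$$C\Big[\frac{KJ_0^{-2\beta-1}}{k}+\frac{\ell^2\sqrt{KL_k}}{rk}\Big]\le C\big[\Pi_*^{1+1/(2\beta)-2\beta}+\ell^2\Pi_*\big]\rho_k.$$

Here we used $J_0^{2\beta+1}\ge\Pi_*^{2\beta+1}r$ and $KL_k\le\Pi_*^2J_k^2$. As $2\beta>1$ and $\Pi_*\ge1$, this proves (A.8) in case (c).

At least one of these cases always holds. Indeed, suppose that all three fail. The failure of (a) means $J_k^{2\beta}>r\Pi_*$. Together with the failure of (c), it gives $K>\Pi_*^{2+1/\beta}r^{1/(2\beta)}$, that is, $\Pi_*<\Pi_1$. The failures of (b) and (c) give $K>\Pi_*^{3+1/\beta}J_1$, that is, $\Pi_*<\Pi_2$. The failure of (b) and the bound $J_k\le K^qJ_1$ give $\Pi_*<\Pi_3$. These three inequalities contradict (9). ∎

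**Reduction to the uniform design.** It suffices to prove Theorem 1(ii) and Lemma 1 for $p\equiv1/K$. To see this, take a sample of size $\lceil2C_2n\rceil$ from the uniform design, and retain each observation with probability $Kp(U,V)/C_2$. The retained observations have design $p$ and the same conditional density. At least $n$ of them are retained with probability at least $1-e^{-n/4}$.

On that event, apply the given estimator to the first $n$ retained observations. Otherwise report the constant density. Averaging over the auxiliary randomization gives an estimator for the uniform design with risks at most $R_k+Qe^{-n/4}$. By (A.3), these are at most $CR_k$. The value of $r$ changes only by a bounded factor.

From now on the design is uniform, and we write $R_k=R_k(\hat f)$. Let $\hat\theta_{vj}$ be the Fourier coefficients of $\hat f_v$, and put $D_A:=\sum_{v\in A}(\hat f_v-f_v)$. We shall use the elementary bound

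$$(1+x/n)^n-(1-x/n)^n\le2xe^x,\qquad 0\le x\le n. \tag{A.9}$$

**Lemma A.2.** *If $k\le K/2$, then $E\|D_A\|\le2(|A|+k)\sqrt{R_k}$ for every set $A$ and every $f\in\mathcal F^K$.*

**Proof.** For $|A|=k$ we have $E\|D_A\|\le k\sqrt{R_k}$. Let $|A|=i<k$. Then $D_A$ equals the average of $D_{A'}$ over the $k$-sets $A'$ containing $A$, minus $(k-i)/k$ times the average of $D_{A''}$ over the $k$-sets $A''$ disjoint from $A$. Hence $E\|D_A\|\le2k\sqrt{R_k}$. A general set splits into at most $|A|/k+1$ pieces of size at most $k$. ∎

**Proof of Theorem 1(ii).** In view of (A.3), only the logarithmic term needs proof. Let $c_0$ be a small constant, and let $0<\gamma\le\min(c_0,q/4)$. Define

$$s=\lfloor\min(K/k,\ r^{1/(4\beta)})\rfloor,\qquad a=\gamma\ln(es),\qquad \delta^2=a/r,$$

$$L_*=(c_0rs/a)^q,\qquad d=\lfloor L_*/s\rfloor,\qquad L=ds.$$

Both $s^{2\beta}$ and $\ln(es)$ are at most $\sqrt r$. Hence $as^{2\beta}\le c_0r$, which gives $d\ge1$ and $L_*/2\le L\le L_*$.

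Divide the indices $1,\dots,L$ into $d$ groups of size $s$. Independently for each level and each group, draw the coefficients as follows. With probability $1/2$, all coefficients of the group vanish. Otherwise one uniformly chosen coefficient equals $\pm\delta$, with a fair sign, and the others vanish. All coefficients beyond $L$ are zero.

Every resulting density satisfies $\sum_jj^{2\beta}\theta_{vj}^2\le d\delta^2L^{2\beta}\le c_0$, and $|f_v-1|\le Cd\delta\le C\sqrt{c_0}$. For small $c_0$, therefore, $f_v\in\mathcal F$ and $f_v\ge1/2$.

Suppose that $R_k\le\delta^2/400$. Fix $j\le L$, and let $A^\pm=\{v:\theta_{vj}=\pm\delta\}$. Each of these sets has expected size $K/(4s)\ge k/4$. Let expectations now include the prior. Lemma A.2 gives $E\|D_{A^\pm}\|\le10K\sqrt{R_k}/(4s)$, and so

$$E\sum_v\operatorname{sign}(\theta_{vj})\,\hat\theta_{vj}\ge\frac{K\delta}{2s}-\frac{20K\sqrt{R_k}}{4s}\ge\frac{K\delta}{4s}.$$

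Let $E_v^\pm$ denote expectation given $\theta_{vj}=\pm\delta$. Let $E_v^0$ denote expectation given that the group of $j$ vanishes at level $v$. The last display says that

$$\sum_v\big(E_v^+\hat\theta_{vj}-E_v^-\hat\theta_{vj}\big)\ge K\delta. \tag{A.10}$$

The coefficients outside this group and level have the same prior under all three conditions. Fix them, and let $\Lambda^\pm$ be the likelihood ratios of the two perturbed models to the unperturbed one. With $f_v$ denoting the unperturbed density, put $x=a\int g_j^2/f_v\le2a$. By (A.9), the second moment of $\Lambda^+-\Lambda^-$ under the unperturbed model is

$$2\big[(1+x/n)^n-(1-x/n)^n\big]\le8ae^{2a}.$$

The Cauchy–Schwarz inequality gives

$$\big(E_v^+\hat\theta_{vj}-E_v^-\hat\theta_{vj}\big)^2\le8ae^{2a}E_v^0\hat\theta_{vj}^2.$$

With (A.10), this yields $\sum_vE_v^0\hat\theta_{vj}^2\ge Ke^{-2a}/(8r)$.

The condition defining $E_v^0$ has prior probability $1/2$, and under it $\theta_{vj}=0$. Summing over $j\le L$, we obtain

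$$R_1\ge\frac{Le^{-2a}}{16r}\ge c\,\gamma^{-q}\rho_1\Big(\frac{s}{\ln(es)}\Big)^q(es)^{-q/2}\ge c\,\gamma^{-q}\rho_1,$$

where $c$ does not depend on $\gamma$. Choose $\gamma$ so small that $c\gamma^{-q}>M$. This contradicts $R_1\le M\rho_1$. Hence $R_k>\gamma\ln(es)/(400r)$. Since $\ln(es)\ge c\ln(e\min(K/k,r))$, inequality (14) follows. ∎

**Proof of Lemma 1.** For a small constant $c_0$, put

$$\delta^2=c_0\min\{L^{-2\beta},\ 1/r,\ \sqrt{KL}/(rk)\},\qquad a=r\delta^2.$$

Draw $h$ uniformly from $\{\pm L^{-1/2}\}^L$. Independently, draw i.i.d. variables $\eta_1,\dots,\eta_K$ that equal $1$ and $-1$ with probability $k/(2K)$ each, and equal $0$ otherwise. Set

$$f_v=1+\delta\eta_v\sum_{j\le L}h_jg_j.$$

We have $\delta^2L^{2\beta}\le c_0$ and $|f_v-1|\le C\delta\sqrt L\le C\sqrt{c_0}$. Hence $f_v\in\mathcal F$ for small $c_0$.

Suppose that $R_k\le\delta^2/144$. We show that then $R_1\ge cL/r$. Let $\hat\theta_v=(\hat\theta_{vj})_{j\le L}$. The sets $\{v:\eta_v=\pm1\}$ have expected size $k/2$, so Lemma A.2 gives

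$$E\sum_v\eta_v\langle\hat\theta_v,h\rangle\ge k\delta-6k\sqrt{R_k}\ge k\delta/2. \tag{A.11}$$

Let $E_0$ denote expectation when all $f_v=1$, and let $\Lambda$ be the likelihood ratio of the model $(\eta,h)$ to this one. Write $E_\pi$ for expectation over the prior. The left side of (A.11) equals

$$\sum_vE_0\big\langle\hat\theta_v,\ E_\pi\{\eta_vh\Lambda\}\big\rangle.$$

Let $(\eta',h')$ be an independent copy of $(\eta,h)$, with likelihood ratio $\Lambda'$. Put $\omega=\langle h,h'\rangle$ and $t=\langle\eta,\eta'\rangle\,\omega$. By orthonormality, $E_0\Lambda\Lambda'=(1+at/n)^n$, and $|at/n|\le\delta^2\le1$. Also, $E_0\|\hat\theta_v\|^2\le R_1$. The Cauchy–Schwarz inequality therefore gives

$$k^2\delta^2/4\le KR_1\,E\{t(1+at/n)^n\}. \tag{A.12}$$

The variable $t$ is symmetric. By (A.9),

$$E\{t(1+at/n)^n\}\le aE\{t^2e^{a|t|}\}\le a\,(Et^4)^{1/2}\,(2Ee^{2at})^{1/2}. \tag{A.13}$$

Put $\mu=k^2/K\ge1$. The products $\eta_v\eta_v'$ are independent and symmetric, and each is nonzero with probability $\mu/K$. The variable $\omega$ is an average of $L$ independent signs. Hence

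$$Et^4\le(\mu+3\mu^2)\cdot3L^{-2}\le12\mu^2/L^2.$$

Next, take $c_0\le1/4$, so that $2a\le1$ and $a^2\mu\le L/16$. We use $\cosh x-1\le x^2$ for $|x|\le1$, and then the sub-Gaussian bound $Ee^{y\omega^2}\le(1-2y/L)^{-1/2}$ for $0\le y<L/2$. They give

$$Ee^{2at}=E\Big[1+\frac\mu K\big(\cosh(2a\omega)-1\big)\Big]^K\le Ee^{4a^2\mu\omega^2}\le\sqrt2.$$

Thus (A.13) is at most $Ca\mu/L$. Substituting in (A.12), we get $k^2\delta^2/4\le CR_1\,r\delta^2k^2/L$. Hence $R_1\ge cL/r$. ∎

**Proof of the lower bound in Theorem 2.** By (A.3), we may assume $\Pi_*\ge16$, so that $\Pi_*=\min(\Pi_1,\Pi_2,\Pi_3)$. Define

$$J_*=\min\{J_K,\ K\Pi_*^{-2-1/(2\beta)}\},\qquad k_*=J_*^{2\beta+1}/r\le K,$$

$$L_*=J_*\Pi_*^{-1/(2\beta)},\qquad \rho_*=J_*^{-2\beta}=J_*/(rk_*).$$

These quantities satisfy

$$L_*\ge\Pi_*J_1,\qquad k_*\ge\Pi_*J_*,\qquad \sqrt{KL_*}\ge\Pi_*J_*. \tag{A.14}$$

The first inequality follows from $\Pi_*\le\Pi_3$ when $J_*=J_K$, and from $\Pi_*\le\Pi_2$ otherwise. The second is equivalent to $J_*^{2\beta}\ge r\Pi_*$, which follows from $1\le\Pi_*\le\Pi_1$ in both cases. The third follows from the definition of $J_*$, and it is an equality when $J_*<J_K$.

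We also have $k_*\ge4\sqrt K$. If $J_*=J_K$, this holds because $k_*=K\ge\Pi_1^2\ge256$. Otherwise, $k_*\ge\Pi_*J_*=\sqrt{KL_*}\ge\sqrt{K\Pi_*}$.

Apply Lemma 1 with $L=\lceil L_*\rceil$ and $k=\lfloor k_*/2\rfloor$. These choices satisfy $\sqrt K\le k_*/4\le k\le K/2$. By (A.14), $L/r\ge\Pi_*\rho_1$. By (A.14) and the identity $L_*^{-2\beta}=\Pi_*\rho_*$, each term of the minimum in (16) is at least $c\Pi_*\rho_*$, which is at least $c\Pi_*\rho_k/4$. Every estimator therefore has $R_1\ge c\Pi_*\rho_1$ or $R_k\ge c\Pi_*\rho_k$. This proves $\Pi\ge c\Pi_*$. ∎

## References

Bickel, P. J., and Ritov, Y. (2003), "Nonparametric Estimators Which Can Be 'Plugged-In'," *The Annals of Statistics*, 31, 1033–1053.

Bilodeau, B., Foster, D. J., and Roy, D. M. (2023), "Minimax Rates for Conditional Density Estimation via Empirical Entropy," *The Annals of Statistics*, 51, 762–790.

Bousquet, O. (2002), "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," *Comptes Rendus Mathématique*, 334, 495–500.

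Brown, L. D., and Low, M. G. (1996), "A Constrained Risk Inequality With Applications to Nonparametric Functional Estimation," *The Annals of Statistics*, 24, 2524–2535.

Butucea, C., and Ingster, Yu. I. (2013), "Detection of a Sparse Submatrix of a High-Dimensional Noisy Matrix," *Bernoulli*, 19, 2652–2688.

Cai, T. T., Ma, Z., and Wu, Y. (2015), "Optimal Estimation and Rank Detection for Sparse Spiked Covariance Matrices," *Probability Theory and Related Fields*, 161, 781–815.

Efromovich, S. (n.d.), "Dimension Reduction and Oracle Optimality in Conditional Density Estimation and Actuarial Application," manuscript, University of Texas at Dallas.

Efromovich, S. (2007), "Conditional Density Estimation in a Regression Setting," *The Annals of Statistics*, 35, 2504–2535.

Efromovich, S. (2010), "Dimension Reduction and Adaptation in Conditional Density Estimation," *Journal of the American Statistical Association*, 105, 761–774.

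Efron, B., and Morris, C. (1972), "Empirical Bayes on Vector Observations: An Extension of Stein's Method," *Biometrika*, 59, 335–347.

Hall, P., Racine, J., and Li, Q. (2004), "Cross-Validation and the Estimation of Conditional Probability Densities," *Journal of the American Statistical Association*, 99, 1015–1026.

Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018), "Multicalibration: Calibration for the (Computationally-Identifiable) Masses," *Proceedings of Machine Learning Research*, 80, 1939–1948.

Hyndman, R. J., Ahmed, R. A., Athanasopoulos, G., and Shang, H. L. (2011), "Optimal Combination Forecasts for Hierarchical Time Series," *Computational Statistics and Data Analysis*, 55, 2579–2589.

Liang, Y., and Han, Y. (2026), "Sharp Mean-Field Analysis of Permutation Mixtures and Permutation-Invariant Decisions," arXiv:2509.12584.

Matsuda, T. (2024), "Adapting to General Quadratic Loss via Singular Value Shrinkage," *IEEE Transactions on Information Theory*, 70.

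Norets, A., and Petterson, M. S. (2026), "Adaptive Bayesian Estimation of Conditional Densities Based on Orthogonal Polynomials," arXiv:2610.39177.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Yatracos, Y. G. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *The Annals of Statistics*, 13, 768–774.
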